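# A Fourth-Power Law for Rounds and Bits in Distributed Training of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of a regularized linear model with a smooth convex loss, such as ridge or logistic regression, in dimension $d$ on $m$ machines. We show that the communication needed to finish in $r$ rounds at condition number $\kappa$ is
$$\tilde\Theta\big(md+\kappa^2/r^4\big)\ \text{bits},$$
provided $\mathrm{poly}(r,\log\kappa)\le m\le\kappa/r^5$ and both the dimension and the sample size are at least $\kappa/r^2$. The algorithm works for every partition of the data. It replaces the data allocation step of distributed SVRG by the transfer of a few small square sketches. The lower bound holds for all randomized protocols, with arbitrary messages and unlimited local computation. If each machine sends one vector per round, the optimal number of rounds in a corresponding range is $\tilde\Theta(1+(\kappa^2/md)^{1/5})$.

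## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N\phi_i(a_i^\top x)+\frac1{2\kappa}|x|^2,\tag{1}$$
where each of $m$ machines holds $n=N/m$ data points $(a_i,b_i)$, with $|a_i|\le1$ and $\kappa\ge3$. The loss $\phi_i=\phi(\cdot,b_i)$ is selected from a public family by a label $b_i$ of polylogarithmic length. It is convex and $1$-smooth, and $|\phi_i'(0)|\le1$. Thus $\kappa$ is, up to an additive constant, the usual condition number of a finite sum.

We measure two resources, rounds and bits. In a round, a center sends messages to the machines and the machines reply. Messages are self-delimiting, randomness is shared, and local computation is free. A protocol has *accuracy* $\epsilon$ if, on every input, the center outputs $x$ with $f(x)-\min f\le\epsilon$ with probability at least $2/3$. Our upper bounds count bits in both directions. Our lower bounds count only the bits sent by the machines.

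We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log(Nd\kappa/\epsilon)$.

Lee, Lin and Ma [1] showed that communication spent on data can save rounds. After a data allocation step, their accelerated distributed SVRG uses $\tilde O(1+\sqrt{\kappa/n})$ rounds, compared with $\tilde O(\sqrt\kappa)$ for accelerated gradient descent. They also asked for communication lower bounds on randomly partitioned data. Their work raises a basic question: if messages may describe the data in any way at all, what is the best exchange rate between bits and rounds? We answer it for problem (1).

**Theorem 1.** *Let $r\ge1$ be an integer.*

*(a) For every partition of the data, accuracy $\epsilon$ can be achieved in $\tilde O(r)$ rounds with*
$$\tilde O\big(\kappa^2/r^4+md+mr\min\{d,\kappa\}\big)\ \text{bits}.$$

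*(b) Suppose $(2r\log\kappa)^C\le m\le\kappa$ and $\min\{N,d\}\ge\kappa/r^2$. Every $r$-round protocol of accuracy $\kappa^{-2}$ uses at least*
$$c\Big(\frac{\kappa^2}{r^4\log^3\kappa}+md\Big)\ \text{bits}.$$
*The first term is necessary already for ridge regression.*

When $m\le\kappa/r^5$, the last term in (a) is dominated by the first. The two bounds then match up to logarithmic factors in the two resources. Halving the number of rounds costs sixteen times as many bits, once the communication exceeds one vector per machine.

| Method | Rounds, at one vector per machine per round | Remarks |
|---|---|---|
| Accelerated gradient | $\sqrt\kappa$ | any partition |
| Accelerated DSVRG [1, 2] | $1+\sqrt{\kappa/n}$ | after data allocation |
| Sample reuse [3], moving raw points | $1+(\kappa/m)^{1/3}$ | any partition |
| This paper | $1+(\kappa^2/md)^{1/5}$ | any partition |
| Lower bound, this paper | $1+(\kappa^2/md)^{1/5}$ | all protocols |

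Table 1: Rounds for problem (1), omitting logarithms. Corollary 2 gives the range of the lower bound.

The lower bound has two limitations. It needs polynomially many machines in terms of $r$, so it does not cover $m=2$. It applies to a uniformly random partition when $N$ is of order $\kappa/r^2$ (Theorem 3), but for larger $N$ it uses a worst-case partition.

## 2 Related Work

**Algorithms.** Jin, Karmarkar, Sidford and Wang [3] show that $\tilde O(k)$ reused samples and $\tilde O(1+\sqrt{\kappa/k})$ batch gradients suffice to minimize a finite sum. Moving those samples to the center gives $\tilde O(r)$ rounds and $\tilde O(\kappa d/r^2+mdr)$ bits. Our outer loop is theirs in substance, implemented with random rounding in the style of Saks and Zhou [4]. The inner step is that of DANE [5].

Sketching features in the dual is due to Zhang et al. [6], and Wang et al. [7] sketch both samples and features for least squares. Yue et al. [8] use shared random projections to reduce bits, while their round bound remains the square root of a condition number. Our algorithm combines these known tools so that a single transfer of $\tilde O(k^2)$ bits serves the entire run, for any smooth loss.

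**Lower bounds.** The multi-round bounds of Arjevani and Shamir [9], and the random-partition bound in the later version [2] of [1], restrict the form of the algorithm. Arjevani and Shamir also prove an unrestricted $\Omega(d^2)$-bit bound for one round. The unrestricted bounds in [10, 11] concern total communication and do not give a tradeoff with rounds. Braverman et al. [12] use nearly square random matrices to prove lower bounds for gradient queries.

The exponent four requires a bit threshold with no polynomial loss in the number of rounds. An instance with $N$ points arranged as a chain of $r$ blocks has only about $N^2/r$ relevant entries. At $\kappa=Nr^2$ it can therefore give at most $\kappa^2/r^5$. We instead analyze a dense random instance and obtain the threshold $N^2/\log^3N$.

We borrow from Girish, Sinha, Tal and Wu [13] the idea of following the conditional means of the inputs, while extra messages keep the conditional covariances small. We combine it with standard leave-one-out resolvent identities. The new estimates are Lemmas 5–7, which control a resolvent conditioned on an arbitrary transcript. Lemma 5 is an analogue of the Ward identity of random matrix theory.

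## 3 Distributed Sketched Variance Reduction

Fix an integer $k\ge128$, and put $\lambda=128/k$ and $\lambda'=\lambda+1/\kappa$. All transmitted numbers are rounded to $\tilde O(1)$ bits.

### 3.1 Data Allocation

---

**Algorithm 1** Sketched Data Allocation

**Input:** sample size $k$ and number of stages $s=\tilde O(1)$.

For $\ell=1,\dots,s$, using shared randomness:

1. Draw a multi-set $S_\ell$ of $k$ independent uniform indices from $[N]$.
2. Draw a Gaussian matrix $\Pi_\ell$ with $\tilde O(k)$ rows and $\mathbb E\,\Pi_\ell^\top\Pi_\ell=I$. If $k>d$, take $\Pi_\ell=I$ instead.
3. For each $i\in S_\ell$, its owner sends $b_i$ and $\Pi_\ell a_i$ to the center.

---

This costs $\tilde O(k\min\{k,d\})$ bits. The sketches may not determine the sampled points, but they make optimization over those points cheap.

**Lemma 1.** *Fix $\ell$ and $\eta>0$ with $\log(1/\eta)=\tilde O(1)$. With probability at least $1-\eta$ over $\Pi_\ell$, the following holds for all $w$ with $\log(1+|w|)=\tilde O(1)$. The minimizer of*
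$$\frac1k\sum_{i\in S_\ell}\phi_i(a_i^\top x)+\frac{\lambda'}2|x-w|^2\tag{2}$$
*can be found to distance $\eta$ in $\tilde O(1)$ rounds, with $\tilde O(d)$ bits per machine.*

*Proof.* Let $A$ have the sampled points as rows. Put $K=AA^\top/(\lambda'k)$ and $x(\alpha)=w-A^\top\alpha/(\lambda'k)$. By duality the minimizer is $x(\alpha^*)$, where $\alpha^*$ minimizes $\psi+g$ with
$$\psi(\alpha)=\sum_i\phi_i^*(\alpha_i)-\tfrac12|\alpha|^2,\qquad g(\alpha)=\tfrac12\alpha^\top(I+K)\alpha-\alpha^\top Aw.$$
The function $\psi$ is convex because each $\phi_i$ is $1$-smooth.

The center forms the analogue $\tilde K$ of $K$ from the sketches. A Gaussian map with $O(k+\log(1/\eta))$ rows preserves squared norms on a fixed $k$-dimensional subspace within a factor $1\pm\frac14$, with probability $1-\eta$ [14]. Rounding changes $\tilde K$ by at most $\frac14$ in norm. So $M=2(I+\tilde K)$ satisfies
$$I+K\preceq M\preceq4(I+K).\tag{3}$$
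Starting from zero, the center iterates
$$\alpha^+=\arg\min_{\alpha'}\ \psi(\alpha')+\langle\nabla g(\alpha),\alpha'\rangle+\tfrac12|\alpha'-\alpha|_M^2.\tag{4}$$
This composes $\alpha\mapsto\alpha-M^{-1}\nabla g(\alpha)$ with a proximal map. By (3), it is a $\frac34$-contraction in the $M$-norm, with fixed point $\alpha^*$. Since $M\succeq I$, an error $e$ in $\nabla g$ moves the result by at most $|e|$. Also $|\alpha^*|_M$ is polynomial in $k$ and $|w|$, so $\tilde O(1)$ steps suffice.

Finally, $\nabla g(\alpha)=\alpha-Ax(\alpha)$ takes two rounds, one for $A^\top\alpha$ and one for $Ax(\alpha)$. If $k\le d$, each message contains at most $d$ numbers. If $k>d$, the center already has $A$ to sufficient precision. $\square$

### 3.2 Algorithms and Guarantees

Let $q=1/(1+\lambda\kappa)$. For a point $y$, define $F(x)=f(x)+\frac\lambda2|x-y|^2$. Let $F_S$ be the same function with the losses averaged over $S$ only.

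---

**Algorithm 2** Distributed Sketched Variance Reduction

Run Algorithm 1 once, and set $x_0=y_0=0$. For $t=0,1,\dots,\tilde O(q^{-1/2})$:

1. Define $F$ with $y=y_t$, and set $z_0=y_t$.
2. For $\ell=1,\dots,s$, collect the gradients at $z_{\ell-1}$ and use Lemma 1 to compute
$$z_\ell\approx\arg\min_x\ F_{S_\ell}(x)+\langle\nabla F(z_{\ell-1})-\nabla F_{S_\ell}(z_{\ell-1}),x\rangle.\tag{5}$$
3. Round $z_s$ to a fine grid with a fresh uniform shift, obtaining $x_{t+1}$.
4. Set $y_{t+1}=x_{t+1}+\frac{1-\sqrt q}{1+\sqrt q}(x_{t+1}-x_t)$.

**Output:** the last $x_t$.

---

Completing the square puts (5) in the form (2).

**Theorem 2.** *Algorithm 2 finds an $\epsilon$-optimal point with probability at least $1-\min\{\epsilon,1/3\}$. After the allocation, it uses $\tilde O(1+\sqrt{\kappa/k})$ rounds, each with $\tilde O(d)$ bits per machine.*

Taking $k=\max\{128,\lceil\kappa/r^2\rceil\}$ gives $\tilde O(r)$ rounds and $\tilde O(\kappa^2/r^4+mdr)$ bits. A second use of iteration (4) removes most of the full-dimensional messages and completes Theorem 1(a).

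**Corollary 1.** *Accuracy $\epsilon$ can also be achieved in $\tilde O(r)$ rounds with $\tilde O(\kappa^2/r^4+md+mr\kappa)$ bits.*

Both proofs are in Appendix A.

## 4 A Lower Bound for Arbitrary Protocols

The hard instance is ridge regression with noiseless labels. Its data points are independent and identically distributed, so the partition is uniformly random.

**Theorem 3.** *Let $d=N=mn$ and $\kappa=NT^2$, where $T\ge1$, $m\ge(2T\log N)^C$ and $n\ge m^3$. Let the $a_i$ be independent uniform unit vectors, and let $\phi_i(t)=\frac12(t-a_i^\top v)^2$ for a fixed unit vector $v$. A protocol with $r$ rounds and $B$ bits, where*
$$1\le r\le cT\qquad\text{and}\qquad B\le cN^2/\log^3N,$$
*finds a $\kappa^{-2}$-optimal point with probability less than $2/3$. The same holds with labels rounded to $O(\log\kappa)$ bits.*

The proof, in Appendix B, follows a potential. It measures how well each machine's action on the solution of the *other* machines' problem can be predicted. Solving the problem forces the potential up to order $T^3$. Its growth has two sources. The conditional mean of that solution contributes $O(T^2)$ per round. The fluctuation around the mean is spread over many directions, and contributes $O(T^3B\log^3N/N^2)$ over the whole protocol.

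*Proof of Theorem 1(b).* Choose a small constant $c_1$, then a large constant $C_1$, and let $m_0=\lceil(2r\log\kappa)^{C_1}\rceil$. Let $N_0$ be the largest multiple of $m_0$ that is at most $c_1\kappa/r^2$. If the constant $C$ in Theorem 1 is large enough, then $m\ge m_0$ and $N_0\ge m_0^4$.

Take the instance of Theorem 3 with $m_0$ machines and $N_0$ points, padded with zero coordinates. Represent each of its machines by a group of $\lfloor m/m_0\rfloor$ machines. Each group stores as many complete copies of its data as fit. All remaining slots hold zero points with zero labels.

The nonzero points form a fraction $w\in[\frac14,1]$ of the data. The objective is therefore $w$ times that of Theorem 3 with parameter $w\kappa$, and $T^2=w\kappa/N_0$ lies between $r^2/(4c_1)$ and $2r^2/c_1$. A protocol for this instance solves the smaller one to accuracy $\kappa^{-2}/w\le(w\kappa)^{-2}$. Since $r\le cT$, it uses at least $cN_0^2/\log^3N_0$ bits. This gives the first term.

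The second term is the standard bound for mean estimation. Give machine $j$ copies of a uniform unit vector $a_j$, with loss $-t$. The minimizer is $\kappa a/m$, where $a=\sum_ja_j$, and $\mathbb E\big||a|-\sqrt m\big|=O(\sqrt{m/d})$. Hence the normalized output $u$ satisfies $\mathbb E\langle u,a\rangle\ge\sqrt m/4$.

Given the coins and the transcript, the $a_j$ are independent, with means $\bar a_j$. Thus $\mathbb E\langle\bar a_i,\bar a_j\rangle=0$ for $i\ne j$. A uniform unit vector is sub-Gaussian with variance parameter $1/d$, so the entropy inequality gives $\sum_j\mathbb E|\bar a_j|^2\le2B/d$. It follows that $m/16\le2B/d$. $\square$

**Corollary 2.** *Let $L=\lceil\log(Nd\kappa)\rceil$, $\epsilon=\kappa^{-2}$ and $\rho=(\kappa^2/md)^{1/5}$. Suppose each message has at most $dL$ bits. Then $\tilde O(1+\rho)$ rounds suffice. If $N\ge d\ge m^2$ and $\rho\le m^c$, then $\tilde\Omega(1+\rho)$ rounds are necessary.*

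*Proof.* Use Theorem 2 with $k=\max\{128,\lceil\kappa/(1+\rho)^2\rceil\}$. With high probability each machine owns $\tilde O(1+k/m)$ sampled points. The allocation then takes $\tilde O(1+k^2/md)=\tilde O(1+\rho)$ rounds, as does the rest of the algorithm.

For the lower bound we may assume $\rho\ge CL^4$. Then $r=\lfloor c\rho/L\rfloor$ meets the hypotheses of Theorem 1(b). An $r$-round protocol sends at most $rmdL$ bits, which is fewer than that theorem requires. $\square$

## References

[1] J. D. Lee, Q. Lin, T. Ma. Distributed stochastic variance reduced gradient methods. arXiv:1507.07595v1, 2015.

[2] J. D. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, revised version.

[3] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

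[4] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. JCSS, 1999.

[5] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[6] L. Zhang, M. Mahdavi, R. Jin, T. Yang, S. Zhu. Recovering the optimal solution by dual random projection. COLT, 2013.

[7] J. Wang, J. D. Lee, M. Mahdavi, M. Kolar, N. Srebro. Sketching meets random projection in the dual. Electronic Journal of Statistics, 2017.

[8] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

[9] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

[10] D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

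[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[13] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926, 2023.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NIPS, 2011.

[16] M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.

[17] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Inventiones Mathematicae, 1994.

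## Appendix A. Proofs of the Upper Bounds

We begin with a standard replace-one stability estimate.

**Lemma 2.** *Fix $y$ and $z$. Let $z^+$ be the exact update (5) from $z$, on a fresh sample. Then $\mathbb E F(z^+)-\min F\le\frac18(F(z)-\min F)$.*

*Proof.* Let $x^*$ minimize $F$, and set $h_i(x)=F_{\{i\}}(x)+\langle\nabla F(z)-\nabla F_{\{i\}}(z),x\rangle$. These functions average to $F$. They are $\lambda'$-strongly convex and $\beta$-smooth, where $\beta=1+\lambda'$ and $\lambda'k\ge64\beta$. Put
$$g_i=\nabla h_i(x^*),\qquad D_i(x)=h_i(x)-h_i(x^*)-\langle g_i,x-x^*\rangle.$$
Then $\mathbb Eg_i=0$. Co-coercivity of the losses gives $\sigma^2:=\mathbb E|g_i|^2\le2(F(z)-F(x^*))$.

Let $i$ be the first sampled index. Let $z'$ be the update obtained by replacing it with an independent index $i'$. Write
$$a=\mathbb ED_i(z^+),\qquad u=\mathbb ED_i(z')=\mathbb ED_{i'}(z^+)=\mathbb EF(z^+)-F(x^*).$$
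If $\bar g$ is the sample mean of the $g_i$, strong convexity gives $|z^+-x^*|\le|\bar g|/\lambda'$. Optimality of $z^+$ then gives $a\le\mathbb E|\bar g|^2/\lambda'\le\sigma^2/64$.

Strong convexity also gives $|z^+-z'|\le|\nabla h_i(z^+)-\nabla h_{i'}(z^+)|/(\lambda'k)$. Using $|\nabla D_i|^2\le2\beta D_i$, we obtain
$$u\le2a+\beta\,\mathbb E|z^+-z'|^2\le2a+\frac{8\beta(\sigma^2+\beta a+\beta u)}{(\lambda'k)^2}\le2a+\frac{\sigma^2+a+u}{512}.$$
Hence $u\le\sigma^2/16$. $\square$

**The proof of Theorem 2.** Define an ideal run that uses the same grid shifts, but replaces $z_s$ by the exact minimizer of $F$. This run is independent of the samples and sketches.

The ideal run is Nesterov's method on the envelope $f_\lambda(y)=\min_x\{f(x)+\frac\lambda2|x-y|^2\}$. The envelope is $\lambda$-smooth and $q\lambda$-strongly convex, and it has the same minimizer and minimum as $f$. Grid spacing $h$ causes gradient errors of norm at most $e=\lambda h\sqrt d$. By [15, Proposition 4],
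$$f_\lambda(x_t)-\min f\le4(1-\sqrt q)^t\big(f_\lambda(0)-\min f\big)+\frac{4t^2e^2}{q\lambda}.$$
Here $f_\lambda(0)-\min f\le\kappa/2$, and $f(x)-\min f\le\frac2{q\lambda}(f_\lambda(x)-\min f)$ for all $x$. With inverse-polynomial $h$, the ideal run therefore has polynomially bounded iterates and reaches accuracy $\epsilon$ in $\tilde O(q^{-1/2})$ steps.

Fix an ideal point $y_t$ and run the inner loop from it. The iterate $z_{\ell-1}$ is independent of $S_\ell$. For the analysis, replace a stage by its exact solution if its sketch fails. The function $\sqrt{F-\min F}$ is $\sqrt{\beta/2}$-Lipschitz. So, if stages are solved to distance $\eta'$, Lemma 2 gives
$$\sqrt{\mathbb EF(z_\ell)-\min F}\le8^{-1/2}\sqrt{\mathbb EF(z_{\ell-1})-\min F}+\beta\eta'.$$
For any inverse-polynomial $\eta$, we can choose $s$ and $\log(1/\eta')$ of size $\tilde O(1)$ so that $z_s$ is within $\eta$ of the minimizer with probability $1-\eta$. Each stage increases norms by at most a polynomial factor, so $\tilde O(1)$-bit numbers suffice.

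The exact minimizer is independent of the current shift. It lies within $\eta$ of a cell boundary with probability at most $2d\eta/h$. Choose $\eta$ small and take a union bound over the steps of the ideal run and over the sketches. Outside the failure event, induction on $t$ shows that the actual and ideal runs coincide. The cost follows from Lemma 1, and we stop any run that exceeds it. $\square$

The same proof allows $|\phi_i'(0)|$ to be as large as $2^{\tilde O(1)}$.

**The proof of Corollary 1.** Apply iteration (4) to all $N$ points, with $w=0$ and $K=\kappa AA^\top/N$. Each machine stores its own coordinates of $\alpha$.

We use the following fact [16]. If $\|Z\|\le1$ and $|Z|^2\le\kappa$, then a Gaussian $\Pi$ with $O(\kappa+\log(1/\eta))$ rows satisfies $\|Z\Pi^\top\Pi Z^\top-ZZ^\top\|\le\frac14$ with probability $1-\eta$. Taking $Z=(I+K)^{-1/2}\sqrt{\kappa/N}\,A$ gives (3) with $\tilde O(\kappa)$ rows. With high probability we also have $|\Pi a_i|\le\sqrt2$ for all $i$.

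In each step, the machines compute their coordinates of $\zeta=\nabla g(\alpha)-M\alpha$ by exchanging $A^\top\alpha$. This costs $\tilde O(md)$ bits. Step (4) then minimizes
$$\sum_i\psi_i(\alpha_i')+\alpha'^\top\tilde K\alpha',\qquad\psi_i(t)=\phi_i^*(t)+\tfrac12t^2+\zeta_it.$$
This is the dual of (1) with parameter $2\kappa$, features $\Pi a_i/\sqrt2$ and $1$-smooth losses $t\mapsto\psi_i^*(\sqrt2t)$. Its labels are the pairs $(b_i,\zeta_i)$, with $\zeta_i$ rounded.

Theorem 2 finds its minimizer $\tilde x$ to high accuracy in $\tilde O(r)$ rounds and $\tilde O(\kappa^2/r^4+mr\kappa)$ bits. The machines then set $\alpha_i^+=(\psi_i^*)'(\langle\Pi a_i,\tilde x\rangle)$. Since (4) is a contraction, $\tilde O(1)$ such steps suffice. $\square$

## Appendix B. The Proof of Theorem 3

We write $O^*(a)$ for a quantity bounded in absolute value by $(2T\log N)^{C'}a$, with $C'$ absolute. The exponent in the hypothesis on $m$ is chosen last. Thus $O^*(m^{-1/2})$ can be made smaller than any required fixed power of $1/(2T\log N)$. A term is *negligible* if it is $O(N^{-50})$. Since $1\le r\le cT$, we may assume that $T$ is large.

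### B.1 Random Projections

Let $P_j$ project onto the span of the points of machine $j$. These are independent Haar projections of rank $n$ in $\mathbb R^N$. Put
$$\mu=T^{-2},\qquad H=\mu I+\sum_jP_j,\qquad R_J=\Big(H-\sum_{j\in J}P_j\Big)^{-1},\qquad x_J=R_Jv.$$
We write $R,x$ when $J$ is empty, and $Jj$ for $J\cup\{j\}$. Always $R\preceq R_J\preceq T^2I$. Let
$$\chi=\mathbb E\operatorname{tr}R/N,\qquad\theta=1/(1+\chi),\qquad\gamma=CT^2\sqrt{\log N/m}.$$
For $j\notin J$, the resolvent identity gives
$$P_jR_J=(\theta I+\Xi)P_jR_{Jj},\qquad R_J=R_{Jj}-R_{Jj}(\theta I+\Xi)P_jR_{Jj},\tag{6}$$
where $\Xi=(I+P_jR_{Jj}P_j)^{-1}P_j-\theta P_j$. Note that $\Xi=P_j\Xi P_j$ and $\|\Xi\|\le1$.

**Lemma 3.** *We have $cT\le\chi\le CT$. There is an event $\Omega$, of probability at least $1-N^{-101}$, on which the following hold for all $|J|\le3$, $j\in J$ and $l\in J\setminus\{j\}$:*
$$\|P_jR_JP_j-\chi P_j\|\le\gamma,\qquad\|P_jR_JP_l\|\le\gamma,\qquad|v^\top x_J-\chi|\le\gamma,$$
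$$\tfrac12|x_J|^2\le m|P_jx_J|^2\le2|x_J|^2\le CT^3.$$
*Moreover, $cT\le\sum_j|P_jx|^2\le CT$ on $\Omega$.*

*Proof.* Removing a projection changes $\operatorname{tr}R_J/N$ by at most $T^2/m$. By McDiarmid's inequality, all these normalized traces are within $\gamma/2$ of $\chi$ with the required probability. By rotation invariance and concentration on the sphere, $v^\top R_Jv$ is within $\gamma/2$ of $\operatorname{tr}R_J/N$.

Fix a symmetric matrix $X$, a rank-$n$ projection $P'$ and a vector $y$. Concentration on the sphere and a net argument [14] show that, with probability $1-Ce^{-cn}$, a Haar projection $P$ satisfies
$$\|PXP-\tfrac{\operatorname{tr}X}NP\|\le\frac{C\|X\|}{\sqrt m},\qquad\|PP'\|\le\frac C{\sqrt m},\qquad\tfrac12|y|^2\le m|Py|^2\le2|y|^2.$$
Apply this to $P_j$ conditionally on the other projections, and use $|x_J|^2\le T^2v^\top x_J$.

Taking the trace of $HR=I$ on $\Omega$ gives $1=\mu\chi+\chi/(1+\chi)+O(\gamma)$. Hence $\chi(1+\chi)=T^2(1+O(\gamma T^2))$, which bounds $\chi$.

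On $\Omega$, (6) gives $|x-x_j|\le T^2|P_jx_j|\le|x_j|$ and $|P_jx|\ge\theta|P_jx_j|/2$. Therefore $\sum_j|P_jx|^2\ge c\mu|x|^2$. The last claim follows from $v^\top x=\mu|x|^2+\sum_j|P_jx|^2$. $\square$

Suppose that a protocol contradicts Theorem 3. Let $H'=\mu I+\sum_ia_ia_i^\top$ and $u=(v-x_{\rm out})/\mu$. Then
$$f(x_{\rm out})-\min f=\frac{\mu^2}{2N}|u-H'^{-1}v|_{H'}^2.$$
So success implies $|u-H'^{-1}v|_{H'}^2\le2/N$. Rounding the labels to precision $\kappa^{-10}$ only changes this bound to $3/N$.

The singular values of each machine's data matrix are $1\pm C/\sqrt m$ with high probability [14]. Thus $H'$ lies between $(1\pm C/\sqrt m)H$, and $|H'^{-1}v-x|_H^2\le CT/m$. With probability at least $0.6$, we therefore have
$$\sum_j|P_j(u-x)|^2\le1.\tag{7}$$
Each machine can generate its points from $P_j$ using private coins. Fix all coins so that (7) still has probability at least $0.6$. The protocol is now deterministic, with inputs $P_j$.

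Append one round. The center announces $u$. Machine $j$ chooses a unit vector $u_j$ in the range of $P_j$ such that $P_ju$ is a multiple of $u_j$, and sends it to Euclidean precision $1/N$. The extra $O(mN\log N)$ bits are absorbed by doubling the constant in the bound on $B$.

### B.2 Refining the Protocol

Given the transcript, the $P_j$ are independent, and $P_j$ has Haar measure conditioned on some set $\mathcal X_j$. A bar denotes expectation under this conditional law. Define
$$\ell_j=-\log\mathrm{Haar}(\mathcal X_j),\qquad V_j=\bar P_j-\bar P_j^2,\qquad W_j=I+m\bar P_j.$$
Thus $V_j$ is the conditional mean of $(P_j-\bar P_j)^2$. Let $\beta_j$ be the sum of the eigenvalues of $\bar P_j$ that exceed $4/m$. Put $p=N^{-100}$, $\Lambda=64\log(e/p)$ and $\delta=c_0/\Lambda$, for a small constant $c_0$.

For the analysis, the machines will make extra announcements. The *state* consists of everything announced up to the end of a round.

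**Lemma 4.** *In each round, every machine can append announcements that depend only on its input and the previous state, so that $\mathbb E\sum_j\ell_j\le3B$ at the end. In every state:*

*(i) For every $j$ and every matrix $M$, under the conditional law,*
$$\mathbb E\langle P_j-\bar P_j,M\rangle^2\le\frac\Lambda N|W_j^{1/2}MV_j^{1/2}|^2+N^{-98}|M|^2.\tag{8}$$

*(ii) We have $\beta_j\le\ell_j/(\delta N)$. Also, either $P_j$ is public or $\beta_j\le6\delta n$.*

*Here $\ell_j$ is frozen at its last finite value if $P_j$ becomes public.*

*Proof.* Let $P$ be a Haar projection of rank $\nu$. Realize it as the projection onto the row space of a $\nu\times N$ Gaussian matrix $G$ with entry variance $1/N$. Then $\mathbb E[G^\top G\mid P]=P$. For symmetric $M\prec\frac N2I$, Jensen's inequality gives
$$\mathbb Ee^{\langle M,P\rangle}\le\det(I-2M/N)^{-\nu/2}.$$
If a set of measure $e^{-\ell}$ has mean $\bar P$, the left side is at least $e^{-\ell+\langle M,\bar P\rangle}$. Choosing $I-2M/N=(N\bar P/\nu)^{-1}$ makes $\langle M,\bar P\rangle=0$, and so
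$$\ell\ge-\tfrac\nu2\log\det(N\bar P/\nu).\tag{9}$$
Apply this to $P_j$ and to $I-P_j$. The convex function
$$\Psi(X)=-\tfrac n2\log\det(mX)-\tfrac{N-n}2\log\det\big(\tfrac m{m-1}(I-X)\big)$$
then satisfies $\Psi(\bar P_j)\le2\ell_j$. Initially $\Psi(\bar P_j)=0$. Let $\mathcal D$ be its Bregman divergence.

After its message, machine $j$ repeats the following *split*. If $\mathcal X_j$ has a subset of conditional probability $p$ whose mean $P'$ satisfies $\mathcal D(P',\bar P_j)>4\log(e/p)$, the machine announces whether $P_j$ lies in a fixed such subset. When no split is possible, it makes $P_j$ public if $\ell_j>\delta Nn$. In that case we freeze both $\ell_j$ and $\Psi(\bar P_j)$.

A split raises the expectation of $\ell_j$ by at most $p\log(e/p)$. It raises the expectation of $\Psi(\bar P_j)$ by more than $4p\log(e/p)$. Hence the quantity $3\ell_j-\Psi(\bar P_j)$, which is at least $\ell_j\ge0$, has a fixed negative drift under splits. So splitting terminates almost surely.

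The original messages raise $\mathbb E\sum_j\ell_j$ by their conditional entropies, which sum to at most $B$. By convexity they do not lower $\mathbb E\Psi(\bar P_j)$. This proves $\mathbb E\sum_j\ell_j\le3B$.

Claim (i) is trivial if $P_j$ is public. Otherwise, take any event of conditional probability $p$, with mean $\bar P_j+\Delta$. Its divergence is at most $\Lambda/16$. The divergence of $-\log\det$ is $\sum(t-\log(1+t))$, summed over the eigenvalues $t$ of the relative change. Since $n\gg\Lambda$, all these eigenvalues lie in $(-1,1]$, where $t-\log(1+t)\ge t^2/4$. In an eigenbasis of $\bar P_j$, with eigenvalues $p_a$, we obtain
$$\sum_{a,b}\Delta_{ab}^2\Big(\frac n{p_ap_b}+\frac N{(1-p_a)(1-p_b)}\Big)\le\Lambda.$$
The bracket is at least $N/[(1+mp_a)p_b(1-p_b)]$. By Cauchy–Schwarz,
$$|\langle\Delta,M\rangle|\le\sqrt{\Lambda/N}\,|W_j^{1/2}MV_j^{1/2}|.$$
The conditional law has no atoms. So each tail of $\langle P_j-\bar P_j,M\rangle$ beyond this threshold has probability less than $p$. This proves (8).

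For (ii), use $\operatorname{tr}(m\bar P_j)=N$ to rewrite (9) as $\ell_j\ge\frac n2\sum_a(mp_a-1-\log(mp_a))$. Since $t-1-\log t\ge t/3$ for $t\ge4$, we get $\beta_j\le6\ell_j/N$ when $P_j$ is not public. When it is public, $\beta_j=n\le\ell_j/(\delta N)$. $\square$

Call a state *good* if $\Pr(\Omega^c\mid\text{state})\le N^{-100}$ and $\sum_j\beta_j\le\delta N$. The $\ell_j$ never decrease. By Doob's and Markov's inequalities, the probability of ever reaching a state that is not good is at most $1/N+3B/(\delta N)^2\le0.01$.

### B.3 The Resolvent in a Good State

In this subsection we fix a good state, and all expectations refer to its product law. Write $Z\lesssim a$ if $\|Z\|_{L^{12}}=O^*(a)$. For the index sets covered by Lemma 3,
$$\|\Xi\|\lesssim m^{-1/2},\qquad\|P_jR_JP_l\|\lesssim m^{-1/2},\qquad|P_jx_J|\lesssim m^{-1/2}.\tag{10}$$
If $X$ is independent of $P_j$, then $\|\bar P_j^{1/2}X\|^2\le\mathbb E[\|P_jX\|^2\mid X]$, and likewise for the Frobenius norm. So we may replace $P_j$ by $\bar P_j^{1/2}$ in such bounds.

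For the next two lemmas, let $|J|\le1$ and $S\subseteq[m]\setminus J$. Let $Y$ be a fixed matrix with $\|Y\|\le1$, and put $X_j=R_{Jj}Y$. Suppose that $|P_jX_j|\lesssim b$ for all $j\notin J$, where $b\ge1/N$. A hat denotes conditional expectation given $P_S=(P_l)_{l\in S}$. Define
$$\Gamma_j=\mathbb E\big[(P_j-\bar P_j)\bar R(P_j-\bar P_j)\big].$$

**Lemma 5.**
$$\sum_{j\notin J\cup S}\mathbb E\langle\hat X_j,\Gamma_j\hat X_j\rangle\le\theta^{-2}\operatorname{tr}(Y^\top\bar R_JY)+O^*(\sqrt m\,b^2).$$

*Proof.* Fix $j\notin J\cup S$ and put $G_j=\bar P_j^{1/2}R_{Jj}\bar P_j^{1/2}$. We first show that
$$\mathbb E\|G_j-\bar G_j\|^2=O^*(1/m).\tag{11}$$
Reveal the projections $P_l$, $l\notin Jj$, one at a time. We have $0\preceq R_{Jjl}-R_{Jj}\preceq R_{Jjl}P_lR_{Jjl}$, and $R_{Jjl}$ does not depend on $P_l$. By (10), the martingale differences of $G_j$ satisfy $\mathbb E\|D_l\|^2=O^*(m^{-2})$. Uniform smoothness of the Schatten norm of order $\log N$ [17] gives $\mathbb E\|\sum_lD_l\|^2\le C\log N\sum_l\mathbb E\|D_l\|^2$. This proves (11).

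Let $X=R_JY$. Since $Y=(\mu I+\sum_{j\notin J}P_j)X$,
$$\operatorname{tr}(Y^\top\bar R_JY)=\mathbb E\langle\hat X,Y\rangle=\mu\mathbb E|\hat X|^2+\sum_{j\in S}\mathbb E|P_j\hat X|^2+\sum_{j\notin J\cup S}\mathbb E\langle\hat X,P_jX\rangle.\tag{12}$$
Consider a term of the last sum, and set $Z_j=\bar P_j^{1/2}\hat X_j$, so that $|Z_j|\lesssim b$. The projection $P_j$ is independent of $(X_j,P_S)$. The second identity in (6) therefore gives
$$\bar P_j^{1/2}\hat X=(I-\theta\bar G_j)Z_j-\mathbb E\big[\theta(G_j-\bar G_j)\bar P_j^{1/2}X_j+\bar P_j^{1/2}R_{Jj}\Xi P_jX_j\mid P_S\big].$$
By (10), (11) and Hölder's inequality, the last term has $L^{4/3}$ norm $O^*(b/\sqrt m)$. Also (6) gives $|\bar P_j^{1/2}X|\lesssim b$, so $\mathbb E|P_j\hat X|^2=O^*(b^2)$. The first identity in (6) now yields
$$\begin{aligned}\mathbb E\langle\hat X,P_jX\rangle&=\theta\,\mathbb E\langle\bar P_j^{1/2}\hat X,Z_j\rangle+O^*(b^2/\sqrt m)\\&=\theta^2\,\mathbb E\big\langle\hat X_j,\big[(1+\chi)\bar P_j-\bar P_j\bar R_{Jj}\bar P_j\big]\hat X_j\big\rangle+O^*(b^2/\sqrt m).\end{aligned}$$
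By independence and Lemma 3,
$$\mathbb E[P_j\bar R_{Jj}P_j]=\mathbb E[P_jR_{Jj}P_j]\preceq(1+\chi)\bar P_j+N^{-99}I.$$
Since $\bar R_{Jj}\succeq\bar R$, the matrix in square brackets is at least $\Gamma_j-N^{-99}I$. Substitute into (12) and drop its first two terms. $\square$

The next lemma removes the weight $\bar R$ from $\Gamma_j$.

**Lemma 6.**
$$\sum_{j\notin J\cup S}\mathbb E|V_j^{1/2}\hat X_j|^2\le CT\operatorname{tr}(Y^\top\bar R_JY)+O^*(\sqrt m\,b^2).$$

*Proof.* Let $s=\lfloor N/(20\Lambda)\rfloor$. Let $F$ project onto $s$ eigenvectors of $\bar R$ with smallest eigenvalues, and let $\tau$ be the largest of these eigenvalues. Since $\bar R\succeq\bar H^{-1}$ and $\operatorname{tr}\bar H\le2N$, we have $\tau\ge s/(2N)$.

If $P_j$ is not public, then $\operatorname{tr}(FW_j)\le5s+6\delta N\le N/(2\Lambda)$. Summing (8) over an orthonormal basis of the range of $F$ gives, for every $y$,
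$$\mathbb E|F(P_j-\bar P_j)y|^2\le\tfrac12y^\top V_jy+N^{-97}|y|^2.$$
Together with $\bar R\succeq\tau(I-F)$, this shows that
$$\Gamma_j\succeq\tfrac\tau2V_j-N^{-90}I.\tag{13}$$
The same holds trivially for public $P_j$. By Lemma 5, it remains to prove $\tau\ge cT$.

In total, the $\bar P_j$ have at most $2\delta N\le s/2$ eigenvalues above $1/2$. Let $F'$ project onto the part of the range of $F$ that is orthogonal to the corresponding eigenvectors. Its rank $s'$ is at least $s/2$.

Apply Lemma 5 with $J=S=\emptyset$, $Y=F'$ and $b=\sqrt n$. By (13),
$$\sum_j|V_j^{1/2}\bar R_jF'|^2\le2\theta^{-2}s'+O^*(N/\sqrt m)\le3\theta^{-2}s'.\tag{14}$$
Next, $HR=I$ and (6) give
$$s'=\mu\operatorname{tr}(F'\bar R)+\theta\sum_j\operatorname{tr}(F'\bar P_j\bar R_jF')+O^*(N/\sqrt m).\tag{15}$$
We split each $\bar P_j$ in (15) according to its eigenvalues.

- The part above $1/2$ is annihilated by $F'$.
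- The part in $(4/m,1/2]$ is at most $2V_j$ and has trace at most $\beta_j$. By Cauchy–Schwarz and (14), these parts contribute at most $\sqrt{6\delta Ns'}\le s'/4$.
- The remaining parts each have norm at most $4/m$. Since $R_j-R$ has rank at most $n$, the trace norm of $\bar R_j-\bar R$ is at most $nT^2$. Replacing every $\bar R_j$ by $\bar R$ therefore costs $O^*(N/m)$. As $\|\bar RF'\|\le\tau$, the contribution after this replacement is at most $4\theta\tau s'$.

Thus $s'\le(\mu+4\theta)\tau s'+s'/2$, which gives $\tau\ge cT$. $\square$

**Lemma 7.** *For every $i$ and every fixed $Q$ with $0\preceq Q\preceq\bar P_i$,*
$$\mathbb E\big[(x_i-\bar x_i)^\top Q(x_i-\bar x_i)\big]\le\frac{CT^2\log^2N}N\operatorname{tr}(Q\bar R_i)+O^*(m^{-3/2}).$$

*Proof.* Take $J=\{i\}$ and $Y=Q^{1/2}$. By (10), $\|P_jR_{ij}Y\|\lesssim m^{-1/2}$. Since $P_j$ has rank $n$, Lemma 6 applies with $b^2=n/m$.

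Reveal the projections other than $P_i$ in a uniformly random order. The left side is the sum of the expected squared increments of the Doob martingale of $Yx_i$. Consider the step that reveals $P_j$ after $P_S$. By (6),
$$Yx_i=Yx_{ij}-\theta X_j^\top P_jx_{ij}-YR_{ij}\Xi P_jx_{ij}.$$
The first term contributes nothing to this increment. The last has $L^2$ norm $O^*(m^{-3/2})$ by (10), so its total contribution over all steps is $O^*(m^{-2})$.

Let $w_a$ denote the columns of $X_j$. Coordinate $a$ of the increment of the middle term is $-\theta\langle P_j-\bar P_j,M_a\rangle$, where
$$M_a=\mathbb E[x_{ij}w_a^\top\mid P_S]=\hat x_{ij}\hat w_a^\top+\mathbb E[(x_{ij}-\hat x_{ij})w_a^\top\mid P_S].$$
Apply (8), and use the inequality $|\mathbb E\xi\zeta^\top|^2\le\|\mathbb E\xi\xi^\top\|\,\mathbb E|\zeta|^2$ conditionally on $P_S$. Up to a negligible term, the expected square of this increment is at most
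$$\frac{2\theta^2\Lambda}N\,\mathbb E\Big[|W_j^{1/2}\hat x_{ij}|^2\,|V_j^{1/2}\hat X_j|^2+\sigma\,|V_j^{1/2}X_j|^2\Big],\tag{16}$$
where $\sigma=\|\operatorname{Cov}(W_j^{1/2}x_{ij}\mid P_S)\|$.

We claim that $\|\sigma\|_{L^2}=O^*(1/m)$. Given $P_S$, fix a unit vector $z$ and apply the Efron–Stein inequality to $z^\top W_j^{1/2}x_{ij}$. For $l\notin S\cup\{i,j\}$, write
$$x_{ij}=x_{ijl}-\theta R_{ijl}P_lx_{ijl}-R_{ijl}\Xi P_lx_{ijl}.$$
By (8) and $\|W_j\|,\|W_l\|\le2m$, the middle term contributes variance $O^*(m^2/N)$ in $P_l$. The last term contributes at most the conditional expectation of
$$\|W_j^{1/2}R_{ijl}P_l\|^2\,\|\Xi\|^2\,|P_lx_{ijl}|^2.$$
This bound does not depend on $z$. By (10), $\|W_j^{1/2}R_{ijl}P_l\|\lesssim1$, so the bound has $L^2$ norm $O^*(m^{-2})$. Summing over $l$ gives $\|\sigma\|_{L^2}=O^*(m^3/N+1/m)$. The claim follows from $N\ge m^4$.

Since $|V_j^{1/2}X_j|\lesssim\sqrt{n/m}$, the second term of (16) contributes $O^*(m^{-2})$ over all steps.

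For the first term, Lemma 3 gives
$$|W_j^{1/2}\hat x_{ij}|^2\le\mathbb E\big[|x_{ij}|^2+m|P_jx_{ij}|^2\mid P_S\big]\le CT^3+2mT^4\Pr(\Omega^c\mid P_S).$$
The last summand has a negligible contribution. Given $S$, the next index $j$ is uniform among $m-1-|S|$ choices. By Lemma 6, the total contribution of the first term is at most
$$\frac{C\theta^2\Lambda T^3}N\Big(\sum_{t=1}^{m-1}\frac1t\Big)\Big(T\operatorname{tr}(Q\bar R_i)+O^*(n/\sqrt m)\Big).$$
This is the stated bound. $\square$

### B.4 Completing the Proof

Stop the refined protocol at the first state that is not good. Let $\bar P_i^{\,t}$ be the conditional mean after round $t$ of the stopped protocol. With expectation again taken over all inputs, define
$$\Phi_t=\sum_i\mathbb E|\bar P_i^{\,t}x_i|^2.$$
Initially $\bar P_i^{\,0}=I/m$, so $\Phi_0\le T^4/m$.

**Upper bound.** Fix a good state after round $t$. Put $\Delta_i=\bar P_i^{\,t+1}-\bar P_i^{\,t}$ and $Q_i=\mathbb E[\Delta_i^2\mid\text{state}]$. By the law of total variance, $Q_i\preceq V_i\preceq\bar P_i$.

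Given the state, $\Delta_i$ has mean zero and depends only on $P_i$. It is therefore independent of $R_i$ and $x_i$. The conditional expected increase of the potential is
$$\sum_i\bar x_i^\top Q_i\bar x_i+\sum_i\mathbb E\big[(x_i-\bar x_i)^\top Q_i(x_i-\bar x_i)\mid\text{state}\big].$$
The first sum is at most $CT^2$, by Lemma 6 with $J=S=\emptyset$, $Y=v$ and $b=m^{-1/2}$. Lemma 7 bounds the second sum.

By the same independence, $\operatorname{tr}(Q_i\bar R_i)$ is the conditional expected increase of $\operatorname{tr}(\bar P_i^{\,t}R_i\bar P_i^{\,t})$. These terms telescope. With bars now referring to the final state,
$$\Phi_{r+1}\le CrT^2+\frac{CT^2\log^2N}N\sum_i\mathbb E\operatorname{tr}(\bar P_i\bar R_i\bar P_i).$$
Evaluate each trace in an eigenbasis of $\bar P_i$. The eigenvalues at most $4/m$ contribute at most $4T^2n/m$. For the others, use
$$\bar P_i\bar R_i\bar P_i\preceq\mathbb E[P_iR_iP_i\mid\text{state}]\preceq(1+\chi)\bar P_i+T^2\Pr(\Omega^c\mid\text{state})I.$$
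Their expected contribution is at most $CT\,\mathbb E\beta_i$, plus a negligible term. Lemma 4 gives $\mathbb E\sum_i\beta_i\le3B/(\delta N)$. Hence
$$\Phi_{r+1}\le CrT^2+CT^3\,\frac{B\log^3N}{N^2}.\tag{17}$$

**Lower bound.** With probability at least $1/2$, the protocol is never stopped and both $\Omega$ and (7) hold. We work on this event.

The last message $\tilde u_j$ of machine $j$ is public, and $|(I-P_j)\tilde u_j|\le1/N$ almost surely in the final state. Hence $|(I-\bar P_j)u_j|\le2/N$. Also $P_jx_j=(I+P_jR_jP_j)P_jx$. By Lemma 3,
$$|\bar P_jx_j|\ge|\langle u_j,x_j\rangle|-2T^2/N\ge(1+\chi)|\langle u_j,x\rangle|-\gamma|P_jx|-2T^2/N.$$
Since $P_ju$ lies on the line spanned by $u_j$, inequality (7) and Lemma 3 give
$$\sum_j\langle u_j,x\rangle^2\ge\sum_j|P_jx|^2-\sum_j|P_j(x-u)|^2\ge cT-1.$$
The triangle inequality in $\ell_2$ now yields $\sum_j|\bar P_jx_j|^2\ge cT^3$ on this event.

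Thus $\Phi_{r+1}\ge c_2T^3$ for an absolute constant $c_2>0$. This contradicts (17) once the constant $c$ in Theorem 3 is small enough. $\square$
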